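# ADMISSIBLE TRANSFORMATIONS OF NONDEGENERATE DISCOUNTED SEMI-MARKOV DECISION PROCESSES AND THE BEST ONE-PASS TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks which of the equivalent decision processes introduced by Ohno [10] possess a policy improvement routine, and which of these is best. An equivalent process is called admissible if, for every vector and every restriction of the action sets, one policy minimizes all components of the transformed operator. The original process is called nondegenerate if every state has at least two actions and a change of one action always changes the cost vector. For a nondegenerate process, the admissible processes are completely characterized: each is a regular splitting made row by row, followed by a damping independent of the policy. A common factor method is then devised, in which the matrices of all policies are factored incompletely with the same upper triangular factor. For a nondegenerate process and a fixed ordering of the states, it has the least row sums and spectral radii among all admissible processes whose operators are computed in one pass through the states. It coincides with the Gauss-Seidel method if and only if no transition to a later state is shared by all actions of a state. For skip-free queues with a constant discount factor and traffic intensity at most $\lambda<1$ under all actions, its contraction modulus is at most $\lambda$, whatever the discount factor and the capacity.

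## 1. Introduction

The cost of a stationary policy in a discounted semi-Markov decision process solves a system of linear equations. It is therefore natural to build optimization algorithms from iterative methods for such systems. Kushner and Kleinman [8] have done so for relaxation methods, and Porteus [11] has studied several transformations of this kind. Ohno [10] has unified them by the notion of an equivalent decision process, that is, a family of monotone affine contractions having the original policy costs as fixed points. He has applied modified policy iteration [13], with a test of Hastings and Mello type [7], to nine such families, and has compared relaxation factors by the row sums of the transformed matrices.

This approach needs one property which equivalence does not supply. A row of the transformed matrix may depend on the actions in all states, so that different components may be minimized by different policies. In that case the improved policy does not exist. Two questions thus arise. Which equivalent processes have an improved policy? Is there a best one among those that can be computed, like the Gauss-Seidel method, in a single pass through the states?

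Several constructions with an improved policy are known. Algorithms based on regular splittings [15] are treated by Puterman [12, Section 6.3]. The operators of Efroni et al. [5] and Rakhsha et al. [14] obtain their policies by solving an auxiliary decision process. The closest predecessor of the first question is the work of Wessels [17] and van Nunen and Wessels [16]. They have generated algorithms by stopping times, and have singled out the transition memoryless stopping times as those for which stationary policies always suffice. Their analysis concerns operators defined by stopping times. Here the transformed matrices may depend in any manner on the policy and on all the data, and the characterization holds for each individual nondegenerate process. As for the second question, comparison theorems for two given splittings of one matrix are classical [4, 15]. A best member of the whole one-pass class does not seem to have been identified.

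The paper proceeds as follows. Section 2 fixes the notation and defines admissible processes, and Section 3 characterizes them. Section 4 devises the common factor algorithm, which adapts the incomplete factorization of Meijerink and van der Vorst [9] to a family of policies. Section 5 proves the optimality of the underlying transformation. Section 6 applies it to controlled queues.

## 2. Equivalent Decision Processes

Let $S=\{1,\ldots,N\}$ be the state space, $K_i$ the finite set of actions in state $i$, and $F=\prod_i K_i$ the policy space. An action $k\in K_i$ has a cost $r_{ik}$ and a nonnegative row $q_i(k)=(q_{ij}(k))$ of discounted transition probabilities, with

$$\alpha_i(k)=\sum_j q_{ij}(k)<1. \tag{2.1}$$

Denote by $\beta$ and $\gamma$ the largest and the smallest of the $\alpha_i(k)$. A Markov decision process has $\beta=\gamma$. Inequalities and minima of vectors and matrices are taken componentwise. The symbols $e$, $e_i$, $\|\cdot\|$ and $\sigma(\cdot)$ stand for the vector of ones, the $i$th unit vector, the maximum norm and the spectral radius.

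A family of matrices or vectors indexed by $f\in F$ is called *row-wise* if its $i$th row depends on $f$ only through $f_i$, for every $i$. The data form row-wise families $Q(f)$ and $r(f)$. Put

$$T(f)v=r(f)+Q(f)v,\qquad Z(f)=I-Q(f),\qquad v(f)=Z(f)^{-1}r(f).$$

There is an optimal policy $f^*$, with $v(f^*)=v^*=\min_f v(f)$. Define the residuals

$$\rho_{ik}(v)=r_{ik}+q_i(k)v-v_i,\qquad \rho(f,v)=T(f)v-v=Z(f)(v(f)-v). \tag{2.2}$$

**Definition 1** (Ohno [10]). A family $\tilde T(f)v=\tilde r(f)+\tilde Q(f)v$ $(f\in F)$ is an *equivalent process* if, for all $f$, $\tilde Q(f)\ge0$, $\|\tilde Q(f)\|<1$ and $\tilde T(f)v(f)=v(f)$.

With an equivalent process associate the nonsingular matrices

$$P(f)=(I-\tilde Q(f))Z(f)^{-1},\qquad M(f)=P(f)^{-1}. \tag{2.3}$$

Since $\tilde T(f)v-v=(I-\tilde Q(f))(v(f)-v)$, it follows from (2.2) that

$$\tilde T(f)v=v+P(f)\rho(f,v),\qquad \tilde Q(f)=I-P(f)Z(f). \tag{2.4}$$

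A *restricted policy space* is a product $F'=\prod_i K_i'$ of nonempty subsets $K_i'\subset K_i$. Such spaces appear whenever actions are eliminated. Put

$$\tilde A_{F'}v=\min_{f\in F'}\tilde T(f)v,\qquad V(F')=\{v;\ T(f)v\le v\text{ for some }f\in F'\}.$$

Note that $T(f)v\le v$ implies $v^*\le v(f)\le v$.

**Definition 2.** An equivalent process is *admissible* if, for every restricted policy space $F'$ and every $v$, there is $f\in F'$ with $\tilde T(f)v=\tilde A_{F'}v$.

**Definition 3.** Two policies are *adjacent at* $i$ if they differ in state $i$ and nowhere else. The original process is *nondegenerate* if every $K_i$ has at least two elements and $v(f)\ne v(g)$ for all adjacent $f$ and $g$.

For policies adjacent at $i$, the equality $v(f)=v(g)$ means $\rho_{ig_i}(v(f))=0$. This is a linear equation in the costs in which $r_{ig_i}$ has coefficient one. Hence, when every state has at least two actions, all costs outside finitely many hyperplanes are nondegenerate.

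## 3. Characterization of Admissible Processes

**Definition 4.** A row-wise family of nonsingular matrices $M(f)$ is a *row-wise splitting* if $P(f)=M(f)^{-1}$ satisfies

$$P(f)\ge0,\qquad P(f)Z(f)\le I\qquad(f\in F). \tag{3.1}$$

It is *regular* if, in addition, $M(f)\ge Z(f)$ for all $f$.

When $M(f)\ge Z(f)$, the second inequality in (3.1) follows from the first. Every row-wise splitting defines an equivalent process by (2.4), because $Z(f)e>0$ and $P(f)$ has no zero row.

The first lemma is the usual policy improvement argument for matrices with nonnegative inverses; see [2] or [1].

**Lemma 1.** Let $M$ be a row-wise splitting, $b(f)=(b_{if_i})$ a row-wise family of vectors, and $F'$ a restricted policy space. Then there is $f\in F'$ such that $x=P(f)b(f)$ satisfies

$$M(g)x\le b(g)\quad\text{and}\quad x\le P(g)b(g)\qquad(g\in F'). \tag{3.2}$$

*Proof:* Choose $f\in F'$ minimizing the sum of the components of $P(f)b(f)$. Suppose that the first inequality fails in row $i$ for an action $k\in K_i'$, and let $g$ be $f$ with $f_i$ replaced by $k$. Then $M(g)x-b(g)=te_i$ with $t>0$. Thus $x-P(g)b(g)=tP(g)e_i$ is nonnegative and nonzero, contrary to the choice of $f$. Multiplying the first inequality by $P(g)$ gives the second.

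**Lemma 2.** Let $M$ be a row-wise splitting and put $G=\min_{f\in F}\tilde Q(f)$. Then $G\ge0$, $\|G\|<1$, and $M^\circ(f)=M(f)(I-G)$ is a regular row-wise splitting.

*Proof:* The assertions on $G$ are clear. The family $M^\circ$ is row-wise, and its inverse $(I-G)^{-1}P(f)$ is nonnegative. Apply Lemma 1 with $F'=F$ and $b(f)=-Z(f)e_j$. Since $P(f)b(f)=(\tilde Q(f)-I)e_j$, the minimum is $x=(G-I)e_j$. Hence (3.2) yields $M(g)(I-G)e_j\ge Z(g)e_j$ for all $g$ and $j$.

The following theorem answers the first question.

**Theorem 1.** Suppose that the original process is nondegenerate. For an equivalent process, the following statements are equivalent.

(a) It is admissible.

(b) The matrices $M(f)$ in (2.3) form a row-wise splitting.

(c) There exist a regular row-wise splitting $M^\circ(f)=Z(f)+R(f)$ and a matrix $G\ge0$ independent of $f$, with $\|G\|<1$ and $(I-G)M^\circ(f)^{-1}\ge0$ for all $f$, such that

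$$\tilde T(f)v=Gv+(I-G)M^\circ(f)^{-1}\{r(f)+R(f)v\}. \tag{3.3}$$

Without nondegeneracy, (b) and (c) are still equivalent and imply (a).

*Proof:* The right side of (3.3) equals $v+(I-G)M^\circ(f)^{-1}\rho(f,v)$. Thus (b) implies (c) by Lemma 2. Conversely, (c) gives $M(f)=M^\circ(f)(I-G)^{-1}$, which is row-wise and has a nonnegative inverse. Together with $\tilde Q(f)\ge0$, this is (b). Lemma 1 with $b(f)=\rho(f,v)$ shows that (b) implies (a).

Assume (a), and let $f$ and $g$ be adjacent at $i$. Since $\{f,g\}$ is a restricted policy space, every value of the affine map

$$D(v)=\tilde T(f)v-\tilde T(g)v$$

is nonnegative or nonpositive. A line in the range of $D$ is covered by these two closed orthants and is contained in neither. Being connected, it meets their intersection, which is the origin. An affine space of dimension at least two contains a line missing the origin. Therefore the range of $D$ is a point or a line through the origin, and all values of $D$ are multiples of one vector $\xi\ge0$.

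On the other hand, by (2.4),

$$D(v)=\sum_{j\ne i}\rho_{jf_j}(v)\,(P(f)-P(g))e_j+\rho_{if_i}(v)P(f)e_i-\rho_{ig_i}(v)P(g)e_i. \tag{3.4}$$

The $N+1$ residuals in (3.4) are linearly independent functions of $v$. Indeed, the $N$ residuals of $f$ are independent because $Z(f)$ is nonsingular, and they vanish at $v(f)$, whereas $\rho_{ig_i}(v(f))\ne0$ by nondegeneracy. Consequently, a linear form vanishing on the range of $D$ vanishes on every vector coefficient in (3.4), and all these coefficients are multiples of $\xi$. Thus $P(f)e_i$ and $P(g)e_i$ are nonzero multiples of $\xi$, and every column of $P(f)-P(g)$ is a multiple of $\xi$.

Let $j\ne i$, and let $M_j(f)$ be the $j$th row of $M(f)$. From $M_j(f)P(f)e_i=0$ it follows that $M_j(f)\xi=0$. Hence

$$M_j(f)P(g)=M_j(f)P(f)=e_j^{\mathsf T},$$

that is, $M_j(f)=M_j(g)$. Changing the actions one at a time shows that $M$ is row-wise.

Every policy has an adjacent policy at every state, so each column $P(f)e_i$ is nonnegative or nonpositive. The second case is impossible, because $(I-\tilde Q(f))^{-1}\ge0$ and

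$$(I-\tilde Q(f))^{-1}P(f)e_i=Z(f)^{-1}e_i\ge e_i.$$

Thus $P(f)\ge0$. Finally, $P(f)Z(f)=I-\tilde Q(f)\le I$, and (b) is proved.

**Remark 1.** Nondegeneracy cannot be omitted. Let $N\ge2$, $r=0$ and $\tilde T(f)v=c(f)v_1e$, with a nonconstant $c(f)\in[0,1)$. This process is admissible, but $M(f)e=Z(f)e/(1-c(f))$ is not row-wise.

**Remark 2.** Suppose that every state has at least two actions and that $\tilde Q(f)$ does not depend on the costs. If the minimum over the whole space $F$ is attained for all costs and all $v$, then the process is admissible for all costs.

To see this, fix $f$ and $i$, take $v=0$, and let $r_{if_i}=1$ be the only nonzero cost. Some policy has zero costs, so the minimizer $g$ satisfies $P(g)r(g)\le0$. Multiplication by $(I-\tilde Q(g))^{-1}$ gives $v(g)\le0$, whence $r(g)=0$. The minimum is therefore zero, and $P(f)e_i\ge0$. Now, for arbitrary costs, $v$ and $F'$, add a constant to the costs of the actions excluded from $F'$. This leaves $\tilde T(f)v$ unchanged for $f\in F'$. For every other $f$, some component tends to infinity with the constant. Hence the minimizer eventually lies in $F'$.

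**Remark 3.** The stationary $\ell$-th degree method $\tilde T(f)=T(f)^\ell$ is among the equivalent processes of [10]. For every $\ell\ge2$ and $0<\beta<1$, it fails to be admissible on a two-state Markov decision process. Let both actions in state 1 have the row $(0,\beta)$, and let those in state 2 have the rows $(0,\beta)$ and $(\beta,0)$. Here $P(f)=I+Q(f)+\cdots+Q(f)^{\ell-1}$. With the first action in state 2, $M_{11}(f)=1$. With the second, diagonalization gives

$$M_{11}(f)=\frac1{1-\beta^\ell}\quad(\ell\text{ even}),\qquad M_{11}(f)=\frac{1-\beta^{\ell+1}}{1-\beta^{2\ell}}\quad(\ell\text{ odd}).$$

Thus $M$ is not row-wise. By Theorem 1 and Remark 2, for some costs and some $v$ no policy attains the minimum over $F$. The existence of the improved policy must therefore be added to the hypotheses of [10, Theorem 5].

Call a *general method* a rule which assigns an iteration matrix to every nonnegative matrix $Q$ of order $N$ with $\|Q\|<1$. The constant term is determined by the fixed point. Such a rule sees neither the costs nor the other actions.

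**Corollary 1.** Suppose that a general method converts every process to an admissible equivalent process. Then, on any process, it has the form $(\tilde T(f)v)_i=G_{ii}v_i+(1-G_{ii})z_i$, where, for $k=f_i$,

$$z_i=(1-\omega_{ik})v_i+\frac{\omega_{ik}}{1-q_{ii}(k)}\Big\{r_{ik}+\sum_{j\ne i}q_{ij}(k)\big[\theta_{ij}(k)z_j+(1-\theta_{ij}(k))v_j\big]\Big\}, \tag{3.5}$$

with $0\le G_{ii}<1$, $0<\omega_{ik}\le1$ and $0\le\theta_{ij}(k)\le1$. Conversely, every scheme of this form is admissible.

*Proof:* Add to each $K_i$ an action with the row $\beta e_i^{\mathsf T}$, and choose nondegenerate costs. By Theorem 1, $M$ is a row-wise splitting of the enlarged process. Since $M$ is independent of the costs, (3.3) holds for all costs, with $G$ and $M^\circ$ given by Lemma 2.

Let $f^0$ consist of the added actions. Since $(1-\beta)P(f^0)=I-\tilde Q(f^0)$ is nonnegative, $\tilde Q(f^0)$ is diagonal. Hence so are $G$ and $M^\circ(f^0)$. Replace $f_i^0$ by $k$. The resulting matrix $M^\circ$ has a positive diagonal and off-diagonal elements only in row $i$. For $j\ne i$, the $(i,j)$ element of its inverse is $-M^\circ_{ij}/(M^\circ_{ii}M^\circ_{jj})\ge0$. Therefore $0\le R_{ij}(k)\le q_{ij}(k)$. The equation $M^\circ(f)z=r(f)+R(f)v$ is then (3.5), with

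$$\omega_{ik}=\frac{1-q_{ii}(k)}{1-q_{ii}(k)+R_{ii}(k)},\qquad R_{ij}(k)=(1-\theta_{ij}(k))q_{ij}(k).$$

Conversely, these relations define a row-wise $M^\circ\ge Z$ with nonpositive off-diagonal elements and positive row sums. Its inverse is nonnegative, so (c) holds.

Formula (3.5) is of the type of the accelerated overrelaxation method [6], with parameters depending on the state and the action. A transformation which inspects all actions can do better, as the next section shows.

## 4. Common Factor Algorithm

Consider Gaussian elimination in which the pivot row is replaced by the part common to all actions of the pivot state. Put $q^{(1)}_{ij}(k)=q_{ij}(k)$. For $t=1,\ldots,N$, define

$$d_t(k)=1-q^{(t)}_{tt}(k)\quad(k\in K_t),\qquad h_{tj}=\min_{k\in K_t}\frac{q^{(t)}_{tj}(k)}{d_t(k)}\quad(j>t), \tag{4.1}$$

$$l_{it}(k)=q^{(t)}_{it}(k),\qquad q^{(t+1)}_{ij}(k)=q^{(t)}_{ij}(k)+l_{it}(k)h_{tj}\qquad(i,j>t,\ k\in K_i). \tag{4.2}$$

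If $q^{(t)}$ is nonnegative and satisfies (2.1) on the states $t,\ldots,N$, then $0<d_t(k)\le1$, $h_{tj}\ge0$ and $\sum_{j>t}h_{tj}<1$. Hence $q^{(t+1)}$ has the same properties, and the recursion is well defined.

Let $L(f)$ be lower triangular, with diagonal elements $d_i(f_i)$ and elements $-l_{it}(f_i)$ below the diagonal. Let $U$ be upper triangular, with unit diagonal and elements $-h_{ij}$ above it. The *common factor method (CF method)* is defined by

$$\bar M(f)=L(f)U. \tag{4.3}$$

Its quantities are marked by a bar, and $\bar\beta=\max_f\|\bar Q(f)\|$. For a row-wise family $b$ and a restricted policy space $F'$, a *sweep* consists of

$$y_i=\min_{k\in K_i'}\Big\{b_{ik}+\sum_{t<i}l_{it}(k)y_t\Big\}\Big/d_i(k)\qquad(i=1,\ldots,N), \tag{4.4}$$

$$\bar x_i=y_i+\sum_{j>i}h_{ij}\bar x_j\qquad(i=N,\ldots,1). \tag{4.5}$$

**Theorem 2.** For any process, $\bar M$ is a regular row-wise splitting, so that the CF method gives an admissible equivalent process. The sweep yields $\bar x=\min_{f\in F'}\bar P(f)b(f)$, and the minimizers in (4.4) form a policy attaining it. Moreover, if $v\in V(F')$ and $w=\bar A_{F'}v=\bar T(f)v$, then

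$$T(f)w\le w\le v. \tag{4.6}$$

*Proof:* By (4.2), $q^{(s)}_{ij}(k)=q_{ij}(k)+\sum_{t<s}l_{it}(k)h_{tj}$ for $s\le\min\{i,j\}$. Hence, for $k=f_i$, the $(i,j)$ element of $L(f)U$ equals

$$-q_{ij}(k)\ \ (j<i),\qquad 1-q_{ii}(k)\ \ (j=i),\qquad -q_{ij}(k)+q^{(i)}_{ij}(k)-d_i(k)h_{ij}\ \ (j>i).$$

By (4.1), $\bar M(f)\ge Z(f)$. Both triangular factors have nonnegative inverses, and $\bar M$ is row-wise because $U$ does not depend on $f$.

Induction on $i$ shows that $y\le L(f)^{-1}b(f)$ for all $f\in F'$, with equality for the minimizers in (4.4). Multiplication by $U^{-1}\ge0$ proves the second assertion.

If $v\in V(F')$, then $w\le v$ by (2.4). Since $\rho(f,v)=\bar M(f)(w-v)$,

$$\rho(f,w)=\rho(f,v)-Z(f)(w-v)=(\bar M(f)-Z(f))(w-v)\le0.$$

This proves (4.6).

By (2.4), one sweep with $b_{ik}=1-\alpha_i(k)$ and $F'=F$ gives $\bar\beta=1-\min_i\bar x_i$. Theorem 2 leads to the following modified policy iteration algorithm with a test of Hastings and Mello type.

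**Common Factor Algorithm:**

*Step 1:* Compute (4.1), (4.2) and $\bar\beta$. Choose an integer $m\ge0$, a number $\varepsilon>0$ and $v^0\in V(F)$, for instance a large multiple of $e$. Put $K_i^0=K_i$ and $n=1$.

*Step 2:* Compute $b_{ik}=\rho_{ik}(v^{n-1})$ for $k\in K_i^{n-1}$. If $n=1$, put $K_i^1=K_i$. Otherwise put

$$K_i^n=\{k\in K_i^{n-1};\ b_{ik}\le\alpha_i(k)\varepsilon_{n-1}\}.$$

Perform a sweep over $F^n=\prod_iK_i^n$. Let $f^n$ be the minimizing policy and $w^n=v^{n-1}+\bar x$.

*Step 3:* Compute $v^n=\bar T(f^n)^mw^n$ and $\varepsilon_n=\bar\beta\|v^n-v^{n-1}\|/(1-\bar\beta)$. If $\varepsilon_n<\varepsilon$, stop. Otherwise increase $n$ by one and return to Step 2.

**Corollary 2.** For $n\ge1$,

$$v^*\le v(f^n)\le v^n\le v^*+\varepsilon_ne,\qquad \|v^n-v^*\|\le\bar\beta\|v^{n-1}-v^*\|. \tag{4.7}$$

Hence the algorithm stops after finitely many iterations with an $\varepsilon$-optimal policy.

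*Proof:* Assume inductively that $v^{n-1}\in V(F^{n-1})$ and $f^*\in F^{n-1}$, and, if $n\ge2$, that (4.7) holds for $n-1$. For $n\ge2$ and $k=f_i^*$,

$$b_{ik}=q_i(k)(v^{n-1}-v^*)-(v_i^{n-1}-v_i^*)\le\alpha_i(k)\varepsilon_{n-1}.$$

Thus Step 2 retains $f^*$. It also retains every action with $b_{ik}\le0$, so $v^{n-1}\in V(F^n)$. Apply (4.6) first with $F'=F^n$ and then $m$ times with $F'=\{f^n\}$. This yields

$$T(f^n)v^n\le v^n\le w^n\le\bar T(f^*)v^{n-1}.$$

Consequently $v^n\in V(F^n)$, $v^*\le v(f^n)\le v^n$, and the norm inequality in (4.7) holds. The triangle inequality then gives $\|v^n-v^*\|\le\varepsilon_n$. Since $v^n$ converges, $\varepsilon_n$ tends to zero.

**Remark 4.** Let $K=\sum_i|K_i|$. A sweep takes $O(NK)$ operations, the same order as one step of successive approximations with dense data. The factorization takes $O(N^2K)$ operations and is performed once. It may destroy sparsity.

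## 5. Optimality among One-Pass Processes

The process with $\tilde Q(f)=0$ is admissible, but its policy improvement routine is the original problem itself. A meaningful comparison must therefore limit the work in one iteration. In this section the ordering of the states is fixed.

**Definition 5.** An equivalent process is *one-pass* if there are real affine functions $\phi_{ik}$ $(i\in S,\ k\in K_i)$ and an affine map $\Psi$ such that, for all $f$ and $v$,

$$\tilde T(f)v=\Psi(v,y),\qquad y_i=\phi_{if_i}(v,y_1,\ldots,y_{i-1})\quad(i=1,\ldots,N). \tag{5.1}$$

Thus the action in each state is consulted once, in order, to produce one number. The coefficients are arbitrary and may result from any amount of preliminary computation. The Jacobi, Gauss-Seidel, overrelaxation and Richardson methods, numbered (i) through (viii) in [10], are one-pass with $\Psi(v,y)=y$. The CF method is one-pass with $\Psi(v,y)=v+U^{-1}y$.

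**Lemma 3.** If the original process is nondegenerate and an equivalent process is one-pass, then there is a nonsingular matrix $W$, independent of $f$, such that

$$M(f)W\text{ is lower triangular for all }f\in F. \tag{5.2}$$

*Proof:* Let $W$ be the coefficient matrix of $y$ in $\Psi$. Let $C(f)$ be the strictly lower triangular matrix of the coefficients of $y$ in the $\phi_{if_i}$. Take $g$ adjacent to $f$ at $i$, put $v=v(g)$, and let $y(f)$ and $y(g)$ be the corresponding vectors in (5.1). They satisfy the same equations except the $i$th, so $(I-C(f))(y(f)-y(g))$ is a multiple of $e_i$. Hence $\tilde T(f)v-\tilde T(g)v$ is a multiple of $W(I-C(f))^{-1}e_i$.

By (2.4), this difference also equals $\rho_{if_i}(v(g))P(f)e_i$, and the scalar factor is nonzero. Since $i$ is arbitrary, $P(f)=W(I-C(f))^{-1}\Lambda(f)$ with $\Lambda(f)$ diagonal. All factors are nonsingular because $P(f)$ is. Therefore $M(f)W=\Lambda(f)^{-1}(I-C(f))$.

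The next lemma is the main step. It makes no assumption on the signs of the elements of $M(f)$ or $W$.

**Lemma 4.** For any process, let $M$ be a row-wise splitting satisfying (5.2) with a nonsingular $W$. Let $F'$ be a restricted policy space, and let $b$ be row-wise with $\min_{k\in K_i'}b_{ik}\le0$ for every $i$. Then

$$\bar x=\min_{f\in F'}\bar P(f)b(f)\ \le\ x=\min_{f\in F'}P(f)b(f).$$

*Proof:* The proof is by induction on $N$. The assumption on $b$ gives $x\le0$. Replace $M$ by $M^\circ$ of Lemma 2 and $W$ by $(I-G)^{-1}W$. This preserves (5.2). Since the minimum is attained by one policy, it replaces $x$ by $(I-G)^{-1}x\le x$. Hence we may assume that $M(f)\ge Z(f)$.

*The first component.* Let a prime on a vector or a policy denote its restriction to the states $2,\ldots,N$. By (5.2), the first row of $M(f)$ is a multiple of the first row of $W^{-1}$. For $k=f_1$, its first element $\mu(k)$ satisfies $\mu(k)\ge d_1(k)>0$. We can therefore write

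$$M(f)=\begin{pmatrix}\mu(k)&-\mu(k)c\\ a(f')&M_{22}(f')\end{pmatrix},\qquad Z(f)=\begin{pmatrix}d_1(k)&-q_1'(k)\\ -s(f')&Z_{22}(f')\end{pmatrix},$$

where the row $c$ is independent of $f$, and $s(f')=(q_{i1}(f_i))_{i>1}\ge0$. From $M(f)\ge Z(f)$ it follows that

$$c\le q_1'(k)/\mu(k)\le q_1'(k)/d_1(k)\qquad(k\in K_1).$$

Hence $c\le h$, where $h=(h_{12},\ldots,h_{1N})$.

Let $g\in F'$ be the policy given by Lemma 1. The first row of (3.2) reads $\mu(k)(x_1-cx')\le b_{1k}$ for $k\in K_1'$, with equality for $k=g_1$. Some such $b_{1k}$ is nonpositive, and hence $b_{1g_1}\le0$. With $y_1\le0$ given by (4.4),

$$x_1-cx'=b_{1g_1}/\mu(g_1)\ge b_{1g_1}/d_1(g_1)\ge y_1.$$

Since $x'\le0$ and $c\le h$, we obtain

$$x_1\ge y_1+hx'. \tag{5.3}$$

This proves the lemma for $N=1$.

*The reduced process.* Let $N>1$. The Schur complement of $\mu(k)$ in $M(f)$ is

$$\hat M(f')=M_{22}(f')+a(f')c.$$

It is row-wise and does not depend on $f_1$. Its inverse $\hat P(f')$ is the lower right block of $P(f)$, and so is nonnegative.

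By (5.2), every column $w$ of $W$ except the first satisfies $w_1=cw'$. For such a column, $(M(f)w)'=\hat M(f')w'$. Hence, if $\hat W$ is the lower right block of $W$, then $\hat M(f')\hat W$ is the lower right block of $M(f)W$. This block is lower triangular and nonsingular. Thus $\hat M$ satisfies (5.2) with the nonsingular matrix $\hat W$.

Let $\pi(f)$ be the first column of $P(f)$ without its first element. The last $N-1$ rows of $P(f)Z(f)\le I$ give, for $k=f_1$,

$$\pi(f)\le\hat P(f')s(f')/d_1(k),\qquad \hat P(f')Z_{22}(f')-\pi(f)q_1'(k)\le I. \tag{5.4}$$

Since $q_1'(k)\ge0$, these inequalities imply

$$\hat P(f')\{Z_{22}(f')-s(f')q_1'(k)/d_1(k)\}\le I\qquad(k\in K_1).$$

The column of the left side belonging to state $j$ depends on $k$ only through $q_{1j}(k)/d_1(k)$. Choosing for each column separately an action which attains $h_{1j}$ yields

$$\hat P(f')\{Z_{22}(f')-s(f')h\}\le I.$$

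By (4.2), the matrix in braces is $I-Q^{(2)}(f')$, where $Q^{(2)}$ is formed from $q^{(2)}$. Therefore $\hat M$ is a row-wise splitting of the reduced process $q^{(2)}$.

*The remaining components.* Put $\hat b_{ik}=b_{ik}+q_{i1}(k)y_1$ for $i>1$. Since $y_1\le0$, this family satisfies the assumption of the lemma. From (5.4) and $0\ge b_{1g_1}\ge d_1(g_1)y_1$ it follows that

$$x'=\pi(g)b_{1g_1}+\hat P(g')b(g)'\ge\hat P(g')\{s(g')y_1+b(g)'\}=\hat P(g')\hat b(g').$$

The sweep of the reduced process with data $\hat b$ consists precisely of (4.4) and (4.5) for $i\ge2$. The induction hypothesis therefore gives $x'\ge\bar x'$. Finally, (5.3) and (4.5) yield $x_1\ge y_1+h\bar x'=\bar x_1$, which completes the induction.

The second question is answered by the following theorem.

**Theorem 3.** Suppose that the original process is nondegenerate. Then every admissible one-pass equivalent process, for the given ordering of the states, satisfies the following.

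(i) For all $f\in F$, $P(f)\le\bar P(f)$ and $\bar Q(f)e\le\tilde Q(f)e$. If $\bar Q(f)e=\tilde Q(f)e$, then $\tilde T(f)=\bar T(f)$.

(ii) For every restricted policy space $F'$, every $v\in V(F')$ and all $n\ge0$,

$$v^*\le\bar A_{F'}^{\,n}v\le\tilde A_{F'}^{\,n}v.$$

(iii) For all $f\in F$, $\sigma(\bar Q(f))\le\sigma(\tilde Q(f))$.

*Proof:* By Theorem 1 and Lemma 3, $M$ is a row-wise splitting satisfying (5.2). Nondegeneracy is not used after this point.

Lemma 4 with $F'=\{f\}$ and $b(f)=-e_j$ gives $P(f)e_j\le\bar P(f)e_j$. By (2.4),

$$\tilde Q(f)e-\bar Q(f)e=(\bar P(f)-P(f))Z(f)e.$$

Since $Z(f)e>0$, this vector is nonnegative, and it vanishes only if $P(f)=\bar P(f)$. This proves (i).

Lemma 4 with $b(f)=\rho(f,v)$ gives $\bar A_{F'}v\le\tilde A_{F'}v$ for $v\in V(F')$. By (4.6), $\bar A_{F'}$ maps $V(F')$ into itself, so all its iterates are at least $v^*$. Since $\tilde A_{F'}$ is monotone, induction yields

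$$\bar A_{F'}^{\,n+1}v\le\tilde A_{F'}\bar A_{F'}^{\,n}v\le\tilde A_{F'}^{\,n+1}v.$$

This proves (ii). Take $F'=\{f\}$ and $v=v(f)+e$ in (ii). Then $\bar Q(f)^ne\le\tilde Q(f)^ne$, so $\|\bar Q(f)^n\|\le\|\tilde Q(f)^n\|$. Taking $n$th roots and letting $n\to\infty$ proves (iii).

Theorem 8 of [10] compares the largest and the smallest row sums within families of relaxation methods. Theorem 3 shows that, for a nondegenerate process, one transformation minimizes every row sum of every policy over the whole admissible one-pass class. It also settles the position of the Gauss-Seidel method, whose matrix $M(f)$ is the lower triangular part of $Z(f)$, diagonal included.

**Corollary 3.** The CF method coincides with the Gauss-Seidel method if and only if

$$\min_{k\in K_i}q_{ij}(k)=0\qquad\text{for all }i<j. \tag{5.5}$$

If (5.5) fails, then for every policy at least one row sum is strictly smaller for the CF method. On the other hand, if a general method always gives admissible one-pass processes for the given ordering, then (i) through (iii) hold for it on every process, with the Gauss-Seidel method in place of the CF method.

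*Proof:* Under (5.5), induction in (4.1) and (4.2) gives $h_{tj}=0$ and $q^{(t)}_{ij}=q_{ij}$. Thus $U=I$, and $L(f)$ is the Gauss-Seidel matrix.

If (5.5) fails for a pair $i<j$, then $h_{ij}>0$, because $q^{(i)}_{ij}\ge q_{ij}$. Hence no $L(f)U$ is lower triangular. The Gauss-Seidel matrices form a row-wise splitting satisfying (5.2) with $W=I$, so the proof of (i) gives the strict inequality.

For the last assertion, enlarge the process as in the proof of Corollary 1. The enlarged process satisfies (5.5). Choosing nondegenerate costs shows that $M$ is a row-wise splitting satisfying (5.2). These properties do not involve the costs, so the proof of Theorem 3 applies to the original costs and policies.

## 6. A Queueing Example

Consider a single server queue with Poisson arrivals, finite capacity and a controlled service time distribution, observed at departures. Let state $i$ mean that $N-i$ customers remain. In a transition from $i$ to $j$, the number of customers admitted during the service is $\min\{i+1,N\}-j$. If the traffic intensity is at most $\lambda$ under all actions, then for all $i$ and $k$,

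$$q_{ij}(k)=0\quad(j>i+1),\qquad \sum_jq_{ij}(k)\,(\min\{i+1,N\}-j)\le\lambda. \tag{6.1}$$

Special recursions for such skip-free processes have been developed by Wijngaard and Stidham [18] and Collins [3]. The next theorem shows that the CF method exploits this structure without any modification.

**Theorem 4.** If a process satisfies (6.1) with $\lambda<1$, then

$$\bar\beta\le1-(1-\lambda)\frac{1-\beta}{1-\gamma}. \tag{6.2}$$

In particular, $\bar\beta\le\lambda$ when $\beta=\gamma$.

*Proof:* Induction in (4.1) and (4.2) shows that $h_{tj}=0$ for $j>t+1$ and that $q^{(t)}_{t,t+1}=q_{t,t+1}$. Write $h_t=h_{t,t+1}\in[0,1)$. Then

$$d_i(k)=1-\sum_{j\le i}q_{ij}(k)\,h_jh_{j+1}\cdots h_{i-1}, \tag{6.3}$$

where an empty product is one. Put $\delta=\max_{t<N}(1-h_t)$, with $\delta=0$ if $N=1$, and put $\kappa=(1-\gamma)/(1-\lambda)$.

For $i<N$, let $k$ attain $h_i$ in (4.1), so that $h_id_i(k)=q_{i,i+1}(k)$. By (6.3),

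$$1-h_i=1-\alpha_i(k)+\sum_{j\le i}q_{ij}(k)(1-h_j\cdots h_i)\le1-\gamma+\lambda\delta,$$

because $1-h_j\cdots h_i\le(i+1-j)\delta$. Hence $\delta\le\kappa$. In the same way, for every $k\in K_N$,

$$d_N(k)=1-\alpha_N(k)+\sum_jq_{Nj}(k)(1-h_j\cdots h_{N-1})\le1-\gamma+\lambda\kappa=\kappa.$$

Fix $f$, and put $y=L(f)^{-1}Z(f)e$, $x=U^{-1}y=e-\bar Q(f)e$ and $\tau=(1-\beta)/\kappa$. Since $y_i\ge(1-\beta)/d_i(f_i)$, we have $x_N=y_N\ge\tau$, and $y_i\ge1-\beta\ge\tau(1-h_i)$ for $i<N$. Backward induction in $x_i=y_i+h_ix_{i+1}$ gives $x\ge\tau e$, which is (6.2).

For these processes the factorization takes only $O(NK)$ operations. If the mean transition times are finite and positive, then, as the interest rate tends to zero, $(1-\beta)/(1-\gamma)$ tends to the ratio of the least to the greatest of them. Thus $\bar\beta$ stays away from one in the semi-Markov case as well.

The methods (i) through (viii) of [10] behave differently. Their matrices $P(f)$ are lower triangular, and $\tilde Q_{11}(f)\ge0$ gives $P_{11}(f)\le1/(1-q_{11}(f_1))$. Hence

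$$\|\tilde Q(f)\|\ge1-\frac{1-\alpha_1(f_1)}{1-q_{11}(f_1)}.$$

The right side tends to one as the discounting vanishes, unless state 1 is absorbing under $f$.

As a small illustration, let $N=3$. In each state choose $a\in\{0.2,0.3\}$. The process moves to $\max\{i-1,1\}$ with probability $a$ and to $\min\{i+1,3\}$ otherwise. Table 1 gives the contraction moduli, which do not depend on the costs.

**Table 1. Contraction Moduli for a Three-State Process**

| Discount factor | Gauss-Seidel method | CF method |
|---|---|---|
| 0.9 | 0.8780 | 0.0888 |
| 0.99 | 0.9875 | 0.0893 |
| 0.999 | 0.9988 | 0.0890 |

## 7. Concluding Remarks

For a nondegenerate process, an equivalent process has an improved policy on every restricted policy space if and only if it comes from a row-wise splitting. Among those computed in one pass through the states in a given order, the CF method is the unique one with the least row sums. It also has the least spectral radii and the least successive approximations from any starting vector in $V(F)$. The Gauss-Seidel method has the corresponding property among admissible one-pass general methods, which see one policy at a time.

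These comparisons concern contraction constants and iterates, not computation times. The experiments in [10] show that a transformed algorithm can take longer to stop than the untransformed one, and the cost of the factorization must also be counted. Moreover, when $m>0$, two algorithms may select different policies, and Theorem 3 does not order their iterates. Numerical comparisons on large processes are needed to determine when the common factor algorithm is preferable in practice.

## References

[1] Azimzadeh, P., and Forsyth, P.A.: Weakly Chained Matrices, Policy Iteration, and Impulse Control, arXiv:1510.03928.

[2] Bokanowski, O., Maroso, S., and Zidani, H.: Some Convergence Results for Howard's Algorithm, *SIAM Journal on Numerical Analysis*, Vol.47 (2009), 3001-3026.

[3] Collins, E.J.: Models and Algorithms for Skip-Free Markov Decision Processes on Trees, arXiv:1309.4291.

[4] Csordas, G., and Varga, R.S.: Comparisons of Regular Splittings of Matrices, *Numerische Mathematik*, Vol.44 (1984), 23-35.

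[5] Efroni, Y., Dalal, G., Scherrer, B., and Mannor, S.: Beyond the One-Step Greedy Approach in Reinforcement Learning, *Proceedings of the 35th International Conference on Machine Learning*, 2018.

[6] Hadjidimos, A.: Accelerated Overrelaxation Method, *Mathematics of Computation*, Vol.32 (1978), 149-157.

[7] Hastings, N.A.J., and Mello, J.M.C.: Tests for Suboptimal Actions in Discounted Markov Programming, *Management Science*, Vol.19 (1973), 1019-1022.

[8] Kushner, H.J., and Kleinman, A.J.: Accelerated Procedures for the Solution of Discrete Markov Control Problems, *IEEE Transactions on Automatic Control*, Vol.AC-16 (1971), 147-152.

[9] Meijerink, J.A., and van der Vorst, H.A.: An Iterative Solution Method for Linear Systems of Which the Coefficient Matrix Is a Symmetric M-Matrix, *Mathematics of Computation*, Vol.31 (1977), 148-162.

[10] Ohno, K.: A Unified Approach to Algorithms with a Suboptimality Test in Discounted Semi-Markov Decision Processes, *Journal of the Operations Research Society of Japan*, Vol.24, No.4 (1981).

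[11] Porteus, E.L.: Bounds and Transformations for Discounted Finite Markov Decision Chains, *Operations Research*, Vol.23 (1975), 761-784.

[12] Puterman, M.L.: *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, New York, 1994.

[13] Puterman, M.L., and Shin, M.C.: Modified Policy Iteration Algorithms for Discounted Markov Decision Problems, *Management Science*, Vol.24 (1978), 1127-1137.

[14] Rakhsha, A., Wang, A., Ghavamzadeh, M., and Farahmand, A.-m.: Operator Splitting Value Iteration, *Advances in Neural Information Processing Systems*, 2022; arXiv:2211.13937.

[15] Varga, R.S.: *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, 1962.

[16] Van Nunen, J.A.E.E., and Wessels, J.: The Generation of Successive Approximation Methods for Markov Decision Processes by Using Stopping Times, Memorandum COSOR 76-22, Technische Hogeschool Eindhoven, 1976.

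[17] Wessels, J.: Stopping Times and Markov Programming, *Transactions of the Seventh Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, Academia, Prague, 1977, 575-585.

[18] Wijngaard, J., and Stidham, S., Jr.: Forward Recursion for Markov Decision Processes with Skip-Free-to-the-Right Transitions, Part I: Theory and Algorithm, *Mathematics of Operations Research*, Vol.11 (1986), 295-308.
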